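# Exact Worst-case Residual of Delay-adaptive Control with Neural Operator Predictors for Nondegenerate Lipschitz Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this work, we determine the worst ultimate bound that a neural operator predictor of accuracy $\epsilon$ can produce in Lyapunov-based delay-adaptive control. We consider smooth, globally Lipschitz plants with a measured actuator state, a nondegenerate exponentially stabilizing feedback, and a small adaptation gain $\gamma$. For each small $\epsilon$, the worst ultimate bound of a loop started at its target equals the largest peak that any time-varying prediction error smaller than $\epsilon$ can cause. As $\epsilon\to0$, it converges to the height of the highest orbit joining two equilibria of the loop with the exact predictor. For linear systems with a destabilizing admissible delay estimate, this height is $e^{\Theta(1/\gamma)}$. We compute the constant in the exponent when the instability comes from one pair of roots at one end of the delay interval.

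## I. Introduction

Bhan, Krstic and Shi [1], [2] bound the state of a delay-adaptive loop with a learned predictor by a decaying term, a function of the approximation error $\epsilon$, and a function of the width of the delay interval. The last term survives as $\epsilon\to0$. Their analysis treats the error as an arbitrary bounded signal, although the error of a trained operator is a fixed function of the state. We ask how much this relaxation loses, and what the surviving residual actually equals.

Under Assumptions 1–3 below, for small $\gamma$ and $\epsilon$, we give three answers.

1. For loops started at the target, the relaxation loses nothing. Any transient caused by an error signal can be repeated forever, to any precision, by one time-invariant neural operator obeying the same error bound (Theorem 1).
2. The residual as $\epsilon\to0$ is the largest value of $|X|$ on the bounded two-sided solutions of the exact loop. It vanishes if every admissible estimate stabilizes the linearization, however wide the interval. It is positive if one of them gives exponential instability (Theorem 2).
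3. For linear systems with such an unstable estimate, the residual is exponentially large in $1/\gamma$. Under a spectral condition, the exponent is an explicit integral (Theorem 3).

### A. Approximate predictors and unknown delays

The adaptive law studied here is due to Bresch-Pietri and Krstic [3], who proved global regulation with the exact predictor. For known delays, numerical predictors are treated in [4] and learned predictors in [5], [6]. The closest results are [1, Theorem 3] and its journal version [2, Theorem 3]. Both give upper bounds in terms of unspecified comparison functions. We determine the quantity being bounded. We also cover update laws that use the learned predictor, whereas those theorems keep the exact predictor in the update.

### B. Drift and invariant sets in adaptive control

It is classical that small disturbances can cause parameter drift and bursts [7]. Tsakalis [8] used this mechanism to derive lower bounds on the worst-case performance of estimators, and Praly [9] analyzed the phase portrait of a disturbed first-order example.

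We borrow three further ideas. The sign of an averaged adaptation rate depends on the excitation frequency [10]. Adaptive loops have families of equilibria with unstable manifolds [11], which can form connecting orbits as in [12]. In finite dimensions, under a controllability condition, small inputs reveal the chain recurrent set of the unforced system [13]. Here we obtain matching upper and lower bounds for an infinite-dimensional loop, over fixed neural operators. The main device is a self-starting clock stored in the actuator state.

### C. Notation

A state is $z=(X,u)$, with $X\in\mathbb R^n$ and $u$ piecewise continuous on $[0,1]$. We write $\|z\|^2=|X|^2+\|u\|_{L^2}^2$ and $\|z\|_\infty=\max\{|X|,\sup|u|\}$. "Bounded" refers to the second norm. The delay estimate is $\theta$, and
$$d\big((z_1,\theta_1),(z_2,\theta_2)\big)=|X_1-X_2|+\|u_1-u_2\|_{L^1}+|\theta_1-\theta_2|.$$
The positive constants $c,C$ may change from line to line.

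## II. Technical background

### A. Delay-adaptive control

The plant $\dot X=f(X,U(t-D))$ has a scalar input and an unknown delay $D\in\mathcal D=[\underline D,\overline D]$, where $\underline D>0$ and $\Delta=\overline D-\underline D>0$. With the measured actuator state $u(x,t)=U(t+D(x-1))$, it reads
$$\dot X=f(X,u(0,t)),\qquad Du_t=u_x,\qquad u(1,t)=U(t).\tag{1}$$

**Assumption 1.** The function $f$ and the feedback $\kappa$ are $C^2$, vanish at the origin, and have first derivatives bounded by $L$.

**Assumption 2.** There are $V\in C^1$ and $\lambda,C_1,C_2>0$ with
$$V'(X)f(X,\kappa(X))\le-\lambda V(X),\quad |X|^2\le V(X)\le C_1|X|^2,\quad |V'(X)|\le C_2|X|.$$

Let $A=f_X(0,0)$, $B=f_U(0,0)$ and $K=\kappa'(0)$. Assumption 2 implies that $A+BK$ is Hurwitz. The exact predictor $P=\mathcal P(z,\theta)$ solves
$$P(x)=X+\theta\int_0^xf(P(y),u(y))\,dy.$$
For a profile $p\in C([0,1];\mathbb R^n)$, let $\Phi$ be the transition matrix of $r'=\theta f_X(p,u)r$, and set
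$$w=u-\kappa(p),\qquad q_1(x)=\kappa'(p(x))\Phi(x,0)f(X,u(0)),$$
$$S=V(X)+b\int_0^1(1+x)w^2dx,\qquad \phi[p]=-\frac{\int_0^1(1+x)q_1w\,dx}{1+S}.$$
When no profile is indicated, these quantities are computed from $P$. If the available predictor is $P+E$, the controller is
$$U=\kappa\big(P(1)+E(1)\big),\qquad \dot\theta=\gamma\operatorname{Proj}_{\mathcal D}\{\theta,\phi[P+\iota E]\}.\tag{2}$$
The projection sets the rate to zero when it points out of $\mathcal D$. The choice $\iota=0$ is the loop analyzed in [1], and $\iota=1$ uses the approximate predictor in the update as well. The *exact loop* is the case $E=0$. An *error signal* is a piecewise continuous map $t\mapsto E(\cdot,t)\in C([0,1];\mathbb R^n)$.

**Assumption 3 (nondegeneracy).** The gradient $\kappa'$ vanishes nowhere. The function $h(t)=Ke^{At}B$ is not identically zero if $\iota=1$, and has no zero in $\mathcal D$ if $\iota=0$.

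Since $\det(sI-A-BK)=\det(sI-A)(1-K(sI-A)^{-1}B)$, we have $h\not\equiv0$ whenever $A$ is not Hurwitz.

Put $\tilde D=D-\theta$, $N=1+S$, and
$$W=D\log N+\frac b\gamma\tilde D^2,\qquad J^2=|X|^2+\|w\|_{L^2}^2+w(0)^2.$$
By Gronwall's inequality, $S$ is comparable to $\|z\|^2$, and $J^2$ to $\|z\|^2+u(0)^2$. The next lemma is essentially the Lyapunov calculation of [3], [1]. It is proved in the Appendix.

**Lemma 1.** Let Assumptions 1 and 2 hold and let $b>\overline DC_2^2L^2/(2\lambda)$. There is $\gamma^*>0$ such that the following hold for $0<\gamma<\gamma^*$.

(a) In the exact loop, with constants independent of $\gamma$, we have $\dot W\le-cJ^2/N$, $|\dot\theta|\le C\gamma J^2/N$, and
$$\int_s^t|\dot\theta|\le C\gamma\Big(\log\frac{N(s)}{N(t)}+C\int_s^t\min\{1,\|z\|^2\}\Big).\tag{3}$$

(b) For each $R_0>0$ there are $\epsilon^*>0$ and a ball $\mathcal B=\{\|z\|_\infty\le R\}$ with the following property. If $\|z(0)\|_\infty\le R_0$, and $|E|\le\epsilon\le\epsilon^*$ whenever $z\in\mathcal B$, then $z$ stays in $\mathcal B$ and $\dot W\le-cJ^2+C\epsilon^2$.

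We fix such $b,\gamma,R_0,\mathcal B$ and $\epsilon^*$. By (a), a bounded exact solution on a forward or backward half-line has $\int J^2<\infty$, so $\theta$ converges. Moreover $\|z\|_\infty\to0$, because $\|z\|^2$ is Lipschitz in time and $|U|\le C\|z\|$.

**Lemma 2.** Suppose that $U$ and the profile used in $\phi$ are functions of $(z,\theta,t)$ that are $d$-Lipschitz on bounded sets and piecewise continuous in $t$. Then solutions exist locally and are unique. Suppose a second solution has perturbations $n_1(t)$ added to $U$ and $n_2(t)$ added to $\phi$. While both solutions stay in a fixed bounded set, their distance on $[0,T]$ is at most $C_T\big(d(0)+\int_0^T(|n_1|+|n_2|)\big)$.

*Proof.* The projection cannot increase $|\theta_1-\theta_2|$. Let $y=|X_1-X_2|+|\theta_1-\theta_2|+\int_{-D}^t|U_1-U_2|$. Then $|U_1-U_2|\le Cy+|n_1|$. The first two terms of $y$ grow at rate at most $Cy+C|U_1-U_2|(t-D)+\gamma|n_2|$. Integration and Gronwall's inequality give the bound. The same estimates make Picard iteration converge. ∎

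### B. Neural operators

We use the averaging architecture of [14], which is a special case of [1, Definition 1].

**Definition 1.** A *neural operator* is a map
$$\hat{\mathcal P}(z,\theta)(x)=\mathsf Q\Big(\tanh\int_0^1\mathsf R(X,u(y),\theta,y)\,dy,\ x\Big),$$
where $\mathsf Q$ and $\mathsf R$ are finite tanh networks. It is *$\epsilon$-accurate* if $E=\hat{\mathcal P}-\mathcal P$ satisfies $\sup|E|<\epsilon$ over $\mathcal B\times\mathcal D\times[0,1]$.

Tanh networks approximate any continuous function uniformly on a compact subset of Euclidean space [15].

## III. Neural operator approximate predictors

Definition 1 requires accuracy on a whole ball, so the operators we construct cannot exploit inputs outside a compact training set. The following lemma supplies such operators. Throughout, $Z=\mathcal P(z,D)(1)$, so that $Z(t)=X(t+D)$ along solutions.

**Lemma 3.** Let $G$ be continuous, and let $\ell(u)$ be a finite list of integrals of $u$ against continuous kernels. Then
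$$\mathcal P(z,\theta)(x)+G\big(\theta,P(1),Z,\ell(u),x\big)$$
is a uniform limit of neural operators on $\mathcal B\times\mathcal D\times[0,1]$.

*Proof.* Let $\tilde f$ be a polynomial within $1/k$ of $f$ on a compact neighborhood of all values of $(P,u)$. Let $\chi_0,\dots,\chi_k$ be the hat functions with nodes $j/k$. Define $p_{-1}=X$ and
$$p_j=p_{j-1}+\theta\int_0^1\chi_j(y)\tilde f(p_{j-1},u(y))\,dy.$$
The points $P_j=X+\theta\int_0^1\sum_{i\le j}\chi_if(P,u)\,dy$ equal $P(y)+O(1/k)$ for $|y-j/k|\le2/k$. Hence
$$|p_j-P_j|\le(1+C/k)|p_{j-1}-P_{j-1}|+C/k^2,$$
and $\sum_j\chi_j(x)p_j=P(x)+O(1/k)$ uniformly. The same construction approximates $Z$.

The operator is therefore a uniform limit of continuous functions of $x$ and finitely many averages, namely $X$, $\theta$, $\ell(u)$ and the moments $\int\chi_ju^i$. Approximate the integrands by $\mathsf R$. Then approximate the outer function, composed with $\tanh^{-1}$, by $\mathsf Q$. ∎

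## IV. Residual analysis under approximate predictors

Let $\rho(\epsilon)$ be the supremum of $\limsup_{t\to\infty}|X(t)|$ over all $\epsilon$-accurate neural operators and all solutions of (1), (2) with $z(0)=0$. Define $\bar\rho(\epsilon)$ in the same way with $\|z(0)\|_\infty\le R_0$. In both cases $\theta(0)\in\mathcal D$ is arbitrary.

**Theorem 1.** Let Assumptions 1–3 hold and let $0<\epsilon\le\epsilon^*$. Let $(z^*,\theta^*)$ solve (1), (2) on $[0,T^*]$ with $z^*(0)=0$ and an error signal satisfying $\sup|E^*|<\epsilon$. For every $\eta>0$ there are an $\epsilon$-accurate neural operator and $\delta>0$ such that each solution with $\|z(0)\|_\infty\le\delta$ has times $t_k\to\infty$ with
$$d\big((z,\theta)(t_k+t),(z^*,\theta^*)(t)\big)\le\eta,\qquad0\le t\le T^*.$$
Consequently,
$$\rho(\epsilon)=\sup\big\{|X(t)|:\ t\ge0,\ z(0)=0,\ E\text{ an error signal with }\sup|E|<\epsilon\big\}.\tag{4}$$

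To describe the limit $\epsilon\to0$, call a bounded solution of the exact loop on all of $\mathbb R$ an *orbit*. Each orbit runs from an equilibrium $(0,\theta_-)$ to an equilibrium $(0,\theta_+)$. Set
$$\rho_0=\sup\{|X(t)|:\ t\in\mathbb R,\ (z,\theta)\text{ an orbit}\}.$$
Let $\mathcal S_\theta(t)$ be the semigroup on $\mathbb R^n\times L^2$ of the linearized loop with frozen estimate,
$$\dot X=AX+Bu(0),\qquad U=Ke^{A\theta}X+\theta\int_0^1Ke^{A\theta(1-y)}Bu(y)\,dy.\tag{5}$$
The map $\mathcal S_\theta(D)$ is bounded into $\mathbb R^n\times H^1$, and hence compact. We call $\theta$ *stabilizing* if its spectral radius is less than one, and *destabilizing* if it is greater than one. The true delay is stabilizing.

**Theorem 2.** Under Assumptions 1–3,
$$\rho_0\le\rho(\epsilon)\le\bar\rho(\epsilon)\quad(0<\epsilon\le\epsilon^*),\qquad\lim_{\epsilon\to0}\bar\rho(\epsilon)=\rho_0.$$
If every $\theta\in\mathcal D$ is stabilizing, then $\rho_0=0$. If some $\theta\in\mathcal D$ is destabilizing, then $\rho_0>0$.

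**Theorem 3.** Let Assumptions 1 and 2 hold with $f,\kappa$ linear and $V$ quadratic, and keep $b$ fixed.

(a) If some $\theta\in\mathcal D$ is destabilizing, then, with $c$ independent of $\gamma$,
$$c\,(e^{c/\gamma}-1)\le\rho_0^2\le e^{b\Delta^2/(\gamma D)}-1.$$

(b) Let $\mathcal I$ be the closed interval between an endpoint of $\mathcal D$ and an interior point $\theta_c$. Suppose that all $\theta\in\mathcal D\setminus\mathcal I$ are stabilizing. For $\theta\in\mathcal I$, suppose that the only eigenvalues of (5) in the closed right half-plane are a simple pair $\alpha(\theta)\pm i\Omega(\theta)$, with $\Omega>0$, and with $\alpha>0$ for $\theta\ne\theta_c$. Let $z_\theta$ be a corresponding eigenvector, and define
$$\varphi(z,\theta)=-\frac1S\int_0^1(1+x)q_1w\,dx,\qquad\bar\varphi(\theta)=\frac1{2\pi}\int_0^{2\pi}\varphi\big(\operatorname{Re}(e^{i\psi}z_\theta),\theta\big)\,d\psi.$$
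Then $\bar\varphi$ has no zero in $\mathcal I$, and
$$\lim_{\gamma\to0}\gamma\log\rho_0=\int_{\mathcal I}\frac{\alpha(\theta)}{|\bar\varphi(\theta)|}\,d\theta.\tag{6}$$

Notice that Theorem 1 includes the loop started at rest with the correct delay. Identity (4) shows that no argument using only the uniform error can improve on the disturbance model for this initial state. Theorem 3 shows that slow adaptation, which the Lyapunov analysis requires, has an exponential cost in the worst case.

Large excursions are nevertheless rare, since Lemma 1(b) bounds the long-run average of $\|z\|^2$ by $C\epsilon^2$. The operators we construct depend on $D$, and we do not claim that training typically produces them.

### A. Proof of Theorem 1

We first show that small errors can reset the whole adaptive state. Consider the auxiliary law
$$U=\kappa(Z)+v(t),\qquad\dot\theta=\gamma\operatorname{Proj}_{\mathcal D}\{\theta,\phi[P+\iota E(\cdot,t)]\}.\tag{7}$$
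Here $\dot Z=f(Z,\kappa(Z)+v)$, so $z$ evolves independently of $\theta$. Near the origin the Jacobian of this equation is close to the Hurwitz matrix $A+BK$. For small data and small $v$ we therefore have $\|z(t)\|\le C(\|z(0)\|+\sup|v|)$. Two such solutions with the same $v$ satisfy
$$\|z_1(t)-z_2(t)\|_\infty\le Ce^{-ct}\|z_1(0)-z_2(0)\|_\infty.\tag{8}$$

**Lemma 4.** Let $\sigma>0$ be small, $\eta_0>0$, and $\theta_0\in\mathcal D$. There are $T_0$ and signals $v,E$ on $[0,T_0]$ that are bounded by $\sigma$, vanish for $t\le1$, and satisfy $E(1,t)=0$, with the following property. Every solution of (1), (7) with $z(0)\in\mathcal B$ and $\|z(0)\|\le\sigma$ is within distance $\eta_0$ of $(0,\theta_0)$ at time $T_0$.

*Proof.* Take $v=a\cos\omega t$ and $E=aE_1$, where $E_1$ has period $2\pi/\omega$. Let $z_\omega$ be the periodic response of the linearization to $v=\cos\omega t$. From a state of size $O(a)$ we have $z=az_\omega+O(a^2+ae^{-ct})$. Up to $O(a^3+a^2e^{-ct})$, the quantity $\phi[P+\iota E]$ is then $a^2$ times a periodic function with mean
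$$M(\theta)=-\Big\langle\int_0^1(1+x)Ke^{A\theta x}\dot X_\omega\,(w_\omega-\iota KE_1)\,dx\Big\rangle.$$
Here $w_\omega$ is the linearized $w$ at $(z_\omega,\theta)$, and the brackets denote the time average. We claim that $M(\theta_1)$ can be given either sign at any $\theta_1\in\mathcal D$.

For $\iota=1$, Assumption 3 gives $\omega>0$ with $K(i\omega I-A-BK)^{-1}B\ne0$. Then $q=Ke^{A\theta_1x}\dot X_\omega$ is not identically zero. The choice $E_1=k(1-x)K^\top q$ adds $k|K|^2\langle\int_0^1(1-x^2)q^2dx\rangle$ to $M(\theta_1)$, and $k\in\mathbb R$ is free.

For $\iota=0$, take $E_1=0$ and $\omega$ large. Up to a common nonzero factor, the complex amplitudes are $u=e^{i\omega Dx}$ and $\dot X=B+O(\omega^{-1})$. Integration by parts gives
$$w=e^{i\omega Dx}-\frac1{i\omega}\Big[\Big(1-\frac\theta D\Big)h(\theta x)+\frac\theta Dh(0)e^{i\omega Dx}\Big]+O(\omega^{-2}),$$
$$\int_0^1(1+x)Ke^{A\theta x}w\,dx=\frac1{i\omega}\Big[\frac2DKe^{A\theta}e^{i\omega D}+k_\theta\Big]+O(\omega^{-2}),$$
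where $k_\theta$ is a real row vector. Thus $M(\theta)$ is a positive multiple of $-h(\theta)\sin(\omega D)+O(\omega^{-1})$. This proves the claim.

By compactness there are $\varsigma>0$ and finitely many pairs $(\omega,E_1)$ such that, for each $\theta_1$ and each sign, one pair gives $\pm M\ge\varsigma$ on $\{\theta\in\mathcal D:|\theta-\theta_1|\le\varsigma\}$. The estimate moves by $O(a^2)$ per period. For small $a$, while it remains in this neighborhood,
$$\pm\int_s^t\phi[P+\iota E]\ge\tfrac12\varsigma a^2(t-s)-Ca^2.$$
Projection at the trailing endpoint only helps the motion. The estimate therefore retreats by at most $Ca^2$, and eventually advances by $\varsigma$ or reaches the leading endpoint.

Start from $(0,\underline D)$. Concatenate finitely many such signals to drive $\theta$ up to $\overline D$ and then down to $\theta_0$, and stop there. Throughout, $\|z\|_\infty\le Ca$.

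Now apply the same signals from $(0,\theta)$ with any $\theta\in\mathcal D$. The path $z(t)$ is unchanged, and the scalar equation for $\theta$ preserves order by uniqueness. All these solutions therefore merge when the lowest one reaches $\overline D$, and all end at $\theta_0$.

Finally, take $a$ small and precede the signals by a long interval with $v=0$ and $E=0$. The conclusion follows from (8) and Lemma 2. ∎

*Step 1: a periodic law.* Let $\epsilon'=\epsilon-\sup|E^*|$. Flowing along $\kappa'^\top/|\kappa'|^2$ for time $g$ defines a Lipschitz map $\Xi$ with
$$\kappa(p+\Xi(p,g))=\kappa(p)+g,\qquad|\Xi(p,g)|\le C|g|,\tag{9}$$
for small $g$ and all $p$ in a fixed large ball. Choose $\bar g>0$ so that $|\Xi|\le\epsilon'/2$ for $|g|\le2\bar g$. Let $\operatorname{sat}$ denote clipping to $[-\bar g,\bar g]$. We temporarily allow laws of the form
$$U=\kappa(P(1)+E(1))+g,\tag{10}$$
with the update in (2).

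Fix a small $\sigma\le\epsilon'/4$ such that $|\kappa(Z)-\kappa(P(1))+v|\le\bar g$ along the solutions of Lemma 4. Extend $E^*$ by zero, and choose $T_1\ge T^*+1$ with $\|z^*(T_1)\|\le\sigma/4$. Apply Lemma 4 with $\theta_0=\theta^*(0)$ and small $\eta_0$, and put $T=T_0+T_1$.

On $[0,T_0]$, use the signals of Lemma 4 with $g=\operatorname{sat}(\kappa(Z)-\kappa(P(1))+v)$. This reproduces (7). On $[T_0,T]$, use $E=E^*(\cdot,t-T_0)$ and $g=0$.

After a change that is arbitrarily small in $L^1(dt)$, this law has the form
$$E(x,\tau),\qquad g(z,\theta,\tau)=\chi(\tau)\operatorname{sat}\big(\kappa(Z)-\kappa(P(1))+v(\tau)\big),\qquad\tau=t.$$
Here $E,v,\chi$ are Lipschitz and $T$-periodic in $\tau$, with $0\le\chi\le1$ and $|E|\le\epsilon-3\epsilon'/4$. Both $E$ and $v$ vanish for $|\tau|\le1/2$. Lemmas 2 and 4 give $\nu_0>0$ with the following property.

**(P)** Every solution in $\mathcal B$ with $\|z(0)\|\le\sigma$ and perturbations $\int_0^T(|n_1|+|n_2|)\le\nu_0$ follows $(z^*,\theta^*)$ within $\eta$ on $[T_0,T_0+T^*]$, and satisfies $\|z(T)\|\le\sigma/2$.

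*Step 2: a time-invariant law.* We replace $\tau=t$ by the beat phase of two small ripples in $u$. Fix $\mu\le\bar g/5$ with $5\mu T\le\nu_0/2$. We will choose $\beta$ large, then $\omega$ large, then $\nu$ and $\delta$ small. Put $\omega_1=\omega$, $\omega_2=2\omega+2\pi/T$, and
$$r_je^{i\psi_j}=\frac{2\beta}\mu\int_0^De^{(i\omega_j-\beta)s}u(1-s/D)\,ds,\qquad\tau=\frac T{2\pi}(\psi_2-2\psi_1)\bmod T.\tag{11}$$
To start the ripples, define
$$U_0(t)=\mu(3+\cos\omega_1t+\cos\omega_2t),\quad I_0(t)=\frac1D\int_0^tU_0,\quad I=\int_0^1u\,dx,\quad t_b=\frac{\log2}\beta.$$
The function $I_0$ is an increasing diffeomorphism of $\mathbb R$. Choose Lipschitz cutoffs $\zeta_0(r_1,r_2)$ and $\zeta(r_1,I)$, with values in $[0,1]$, such that:

- $\zeta_0=0$ if $\min r_j\le1/8$, and $\zeta_0=1$ if $\min r_j\ge1/4$;
- $\zeta=1$ if $r_1\le0.7$ and $I\le I_0(t_b)$;
- $\zeta=0$ if $r_1\ge0.8$ or $I\ge I_0(t_b)+1/\omega$.

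In (10) we use $E^\sharp=(1-\zeta)\zeta_0E(\cdot,\tau)$ and
$$\begin{aligned}g^\sharp={}&(1-\zeta)\big\{3\mu+\zeta_0[g(z,\theta,\tau)+\mu\cos\psi_1+\mu\cos\psi_2]\big\}\\&+\zeta\big\{U_0(I_0^{-1}(I))-\operatorname{sat}\kappa(P(1))\big\}.\end{aligned}$$
These are $d$-Lipschitz functions of $(z,\theta)$, and $|g^\sharp|\le2\bar g$. We study solutions in $\mathcal B$ with perturbations $|n_1|,|n_2|\le\nu$.

*Step 3: the clock keeps time.* Suppose that $\zeta=0$ and $r_1,r_2\ge1/4$ on an interval. Differentiating (11) gives
$$\dot r_j+ir_j(\dot\psi_j-\omega_j)=-\beta r_j+\frac{2\beta}\mu\big[U(t)-e^{(i\omega_j-\beta)D}U(t-D)\big]e^{-i\psi_j}.\tag{12}$$
The right side is bounded independently of $\omega$. Hence $r_j$, $\psi_j-\omega_jt$ and $\tau$ are Lipschitz in time, uniformly in $\omega$. So are $\theta$ and $Z$, and so is $P(1,t)$ by (19) in the Appendix. Therefore
$$U=U_s+\mu\cos\psi_1+\mu\cos\psi_2+n_1,$$
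with $U_s$ bounded and Lipschitz uniformly in $\omega$.

Substitute this into (12). The right side becomes $\beta(1-r_j)$ plus three kinds of terms: a delayed term of size at most $2\beta Re^{-\beta D}/\mu$, a term of size at most $2\beta\nu/\mu$, and oscillatory terms. The oscillatory terms have uniformly Lipschitz amplitudes and frequencies $\omega_j$, $2\omega_j$ or $\omega_2\pm\omega_1$, all at least $\omega$. This remains true after division by $r_j$. Integration by parts gives, for $0\le t-s\le1$,
$$\Big|\int_s^t(\dot r_j-\beta(1-r_j))\Big|+\Big|\int_s^t(\dot\psi_j-\omega_j)\Big|\le\nu_1:=C_\mu\beta e^{-\beta D}+C_{\mu,\beta}(\omega^{-1}+\nu).\tag{13}$$
Our order of choices makes $\nu_1$ arbitrarily small. By variation of constants and the second mean value theorem, $r_j$ stays within $2\nu_1$ of the solution of $\dot r=\beta(1-r)$ with the same initial value. Also, the continuous lift of $\tau$ satisfies
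$$|\tau(t)-\tau(s)-(t-s)|\le C_T\nu_1,\qquad0\le t-s\le2T.\tag{14}$$

*Step 4: the clock starts.* First take $z(0)=0$ and no perturbations. While $\zeta=1$ and $t\le t_b$, we have $D\dot I=U_0(I_0^{-1}(I))$, so $U=U_0$. Then (11) gives
$$r_je^{i\psi_j}=(1-e^{-\beta t})e^{i\omega_jt}+O(\beta/\omega).$$
Thus $\zeta=1$ on all of $[0,t_b]$. At $t_b$ the amplitudes are close to $1/2$ and $\tau$ is close to $t_b$.

For $t\le4/\beta<D$ we have $|X|+\|u\|_{L^1}\le C/\beta$. As long as $|\tau|\le1/2$, it follows that $U\ge\mu-C/\beta\ge\mu/2$. So $I$ increases, and $\zeta$ drops to zero within time $O(1/\omega)$ after $t_b$ and stays zero up to time $4/\beta$. The transition contributes only $O(1/\omega)$ to (13).

By continuation, (13) and (14) hold on $[t_b,4/\beta]$, where they preserve $r_j>1/4$ and $|\tau|<1/2$. At time $4/\beta$ we obtain $|r_j-1|<0.1$ and $|\tau-4/\beta|<C_T\nu_1$.

By Lemma 2, these two inequalities persist for $\|z(0)\|_\infty\le\delta$ and small $\nu$, uniformly in $\theta(0)$. Step 3 then keeps $|r_j-1|<0.2$ for all later times. Hence $\zeta$ remains zero and (14) remains valid.

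*Step 5: repetition.* Let $s_0=0$, and for $k\ge1$ let $s_k$ be the first time at which the lift of $\tau$ equals $kT$. On $[s_k,s_k+T]$, the solution obeys the periodic law of Step 1 with perturbations whose integral is at most
$$5\mu T+C_T\nu_1+C/\beta+2\nu T\le\nu_0.$$
Moreover $|s_{k+1}-s_k-T|\le C_T\nu_1$, and $\|z\|^2$ has a Lipschitz constant in time that depends only on the plant and $\mathcal B$. By (P), $\|z(s_k)\|\le\sigma$ implies $\|z(s_{k+1})\|\le\sigma$. The required tracking therefore holds at every $t_k=s_k+T_0$.

*Step 6: a neural operator.* For a large integer $m$, consider the predictor
$$P(x)+E^\sharp(x)+x^m\,\Xi\big(P(1)+E^\sharp(1),g^\sharp\big).\tag{15}$$
Its error is at most $\epsilon-\epsilon'/4$. Used in (2), it produces exactly the input of Step 2, by (9). The last term changes $\phi$ by $O(1/m)$, since $\phi[p]$ is Lipschitz in $p$ for the $L^1$ norm on bounded sets.

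Lemma 3 approximates (15) by an $\epsilon$-accurate neural operator, so closely that the total perturbations satisfy $|n_1|,|n_2|\le\nu$. The solutions of the resulting loop stay in $\mathcal B$ by Lemma 1(b), so Steps 3–5 apply.

This proves the first assertion and the inequality $\ge$ in (4). The reverse inequality holds because the error of a neural operator along a solution is an error signal. ∎

### B. Proof of Theorem 2

*Upper bound.* Consider solutions in $\mathcal B$ on $[-t_j,\infty)$, with $t_j\to\infty$ and $\sup|E_j|\to0$. The functions $X_j$, $\theta_j$ and $\kappa(P_j(1,\cdot))$ are uniformly Lipschitz, and $U_j-\kappa(P_j(1,\cdot))\to0$. A subsequence therefore converges locally uniformly. By Lemma 2, its limit is an orbit.

If $\bar\rho(\epsilon_j)>\rho_0+\eta$ along a sequence $\epsilon_j\to0$, shift suitable solutions to late times at which $|X|>\rho_0+\eta$. The limiting orbit contradicts the definition of $\rho_0$.

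*Lower bound.* Fix an orbit $(z^*,\theta^*)$, a time $\bar t$, and a small $\sigma$. Choose $t_0<\bar t$ with $\|z^*\|_\infty\le\sigma$ on $(-\infty,t_0]$. On this half-line, the orbit solves (7) with $E=0$ and $v=U^*-\kappa(Z^*)=O(\sigma)$.

Apply the same $v$ from $(0,\theta^*(s))$ at a time $s<t_0$. By (8),
$$\|z-z^*\|_\infty\le Ce^{-c(t-s)}\|z^*(s)\|_\infty.$$
On bounded sets, $q_1$ and $\partial_\theta q_1$ are $O(J)$, the $L^2$ norms of $w$ and $\partial_\theta w$ are $O(J)$, and $\partial_\theta S$ is bounded. Thus $|\partial_\theta\phi|\le CJ^2$, and
$$\frac d{dt}|\theta-\theta^*|\le C(J^*)^2|\theta-\theta^*|+C\|z-z^*\|_\infty.$$
Since $(J^*)^2$ is integrable, the distance at $t_0$ tends to zero as $s\to-\infty$. Use the exact loop after $t_0$. Then $X(\bar t)\to X^*(\bar t)$.

Before $t_0$, the feedback $g=\kappa(Z)+v-\kappa(P(1))$ is $O(\sigma)$. The error $x^m\Xi(P(1),g)$ realizes it in (2), up to a change of $O(1/m)$ in $\phi$. For small $\sigma$ this error is smaller than $\epsilon$. Recording it along the solution gives an error signal, so (4) yields $\rho(\epsilon)\ge|X^*(\bar t)|$.

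*The spectral test.* Suppose that an exact solution satisfies $|\theta-\vartheta|\le\delta$ on $[s,t]$, where $t-s\le T$. Taylor's formula and Gronwall's inequality give
$$\|z(t)-\mathcal S_\vartheta(t-s)z(s)\|\le C_T\big(\delta+\|z(s)\|\big)\|z(s)\|.\tag{16}$$
The constant is independent of $\gamma$. The quadratic term is absent for linear $f$ and $\kappa$.

If the initial limit $\theta_-$ of an orbit is stabilizing, take $T$ with $\|\mathcal S_{\theta_-}(T)\|\le1/4$. Then (16) gives $\|z(s+T)\|\le\frac12\|z(s)\|$ for all sufficiently negative $s$. Boundedness forces $z\equiv0$. This proves the first half of the test. The second half follows from the next lemma.

**Lemma 5.** If $\vartheta\in\mathcal D$ is destabilizing, there is an orbit with $\theta_-=\vartheta$ and $X\not\equiv0$. For linear $f$ and $\kappa$, it can be chosen with $\sup\|z\|^2\ge e^{c/\gamma}-1$, where $c$ is independent of $\gamma$.

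*Proof.* Split $z=z^++z^-$ along a circle of radius greater than one that avoids the spectrum of $\mathcal S_\vartheta(D)$ and has some spectrum outside it. In an equivalent norm, this map multiplies $|z^+|$ by at least $\Lambda_2$ and $|z^-|$ by at most $\Lambda_1$, where $1<\Lambda_1<\Lambda_2$.

Start the exact loop at $(az_0,\vartheta)$, with $z_0=z_0^+\ne0$ and $a$ small. Fix a small $\delta$ independent of $\gamma$. As long as $|\theta-\vartheta|\le\delta$ and $\|z\|\le\delta$, (16) shows that $|z^-|\le|z^+|$ at multiples of $D$ and that $|z^+|$ grows geometrically. Between these times we use $\|\mathcal S_\vartheta(t)z\|\ge c\|\mathcal S_\vartheta(D)z\|$, valid for $t\le D$. This gives the first inequality below, and (3) then gives the second:
$$\|z(s)\|\le Ce^{-c(t-s)}\|z(t)\|\quad(s\le t),\qquad|\theta(t)-\vartheta|\le C\gamma\log(1+\|z(t)\|^2).$$
Hence $\|z\|^2$ reaches $\min\{\delta^2,e^{\delta/(C\gamma)}-1\}$ while these estimates hold. In the linear case the restriction $\|z\|\le\delta$ is unnecessary, and it reaches $e^{\delta/(C\gamma)}-1$.

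The hitting time tends to infinity as $a\to0$. Shift it to zero and extract a limiting orbit as in the upper bound. The two estimates pass to the limit, so $\theta_-=\vartheta$.

If $X\equiv0$ on this orbit, then $f(0,u)\equiv0$. This gives $P\equiv0$ and $U\equiv0$, which contradicts $z(0)\ne0$. ∎

### C. Proof of Theorem 3

(a) On an orbit, $W\le W(-\infty)\le b\Delta^2/\gamma$, which gives the upper bound. Next, substitute $Bu(y,t)=(\dot X-AX)(t+Dy)$ into (5) and integrate by parts. This gives
$$\sup_t\|z(t)\|\le C\sup_t|X(t)|\tag{17}$$
on every orbit, with $C$ independent of $\gamma$. Lemma 5 now gives the lower bound.

(b) We treat $\mathcal I=[\underline D,\theta_c]$, so that $D>\theta_c$. The other case is symmetric. Apply (20) from the Appendix, with $\dot\theta=0$, to the frozen solution $\operatorname{Re}(e^{(\alpha+i\Omega)t}z_\theta)$. Dividing by $S$ and averaging over a period gives
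$$2b\tilde D\,\bar\varphi(\theta)\ge2D\alpha(\theta)+c.$$
Thus the continuous function $\bar\varphi$ is positive on $\mathcal I$.

Fix a small $\eta>0$. In Steps 1 and 2 we consider a nonconstant orbit with $\theta_-<\theta_c-\eta$, and let $t_1\le\infty$ be the first time at which $\theta=\theta_c-\eta$. Constants in these two steps may depend on $\eta$, but not on $\gamma$ or the orbit.

*Step 1: the orbit follows the unstable mode.* Split $z=z^++z^-$ by the spectral projection onto the unstable pair at the current value of $\theta$. This projection is Lipschitz in $\theta$ on $[\underline D,\theta_c-\eta/2]$. Choose $T\ge\max2\pi/\Omega$ so that, on this interval, $\mathcal S_\theta(T)$ at least doubles $\|z^+\|$ and at least halves $\|z^-\|$.

Suppose that $s\le t_1$ and $\|z^-(s)\|\le\|z^+(s)\|$. By (16), $\|z(t)\|\ge c\|z(s)\|$ on $[s,s+T]$ as long as $\theta$ stays within a small fixed distance of $\theta(s)$. By (3), $\theta$ then moves by at most $C\gamma$. For small $\gamma$, this bound therefore holds on the whole interval.

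Whenever $\theta$ moves by at most $C\gamma$ on $[s,s+T]$, (16) gives
$$\|z^+(s+T)\|\ge2\|z^+(s)\|-C\gamma\|z(s)\|,\qquad\|z^-(s+T)\|\le\tfrac12\|z^-(s)\|+C\gamma\|z(s)\|.$$
These inequalities hold for all sufficiently negative $s$, because $\theta$ converges. At such times $\|z^-\|\le\|z^+\|$. Otherwise this cone condition would also fail at $s-T,s-2T,\dots$, and $\|z^-\|$ would be unbounded backward in time.

The cone condition then propagates up to $t_1$. Iterating from $-\infty$ gives $\|z^-\|\le C\gamma\|z^+\|$ and uniform exponential growth on $(-\infty,t_1]$. Since orbits are bounded, $t_1<\infty$.

*Step 2: growth per unit of adaptation.* Until $\|z\|$ first reaches $1/\gamma$, exponential growth and (3) give $|\theta-\theta_-|\le C\gamma\log(1/\gamma)$. Afterwards $\phi=\varphi\,(1+O(\gamma^2))$.

Divide the remaining time into periods of length $2\pi/\Omega$, with all coefficients evaluated at the start of the period. By Step 1 and (16), during each period the orbit agrees with a solution $\operatorname{Re}(\xi e^{(\alpha+i\Omega)t}z_\theta)$ up to relative error $O(\gamma)$. The same holds for $u(0,\cdot)$ in $L^2(dt)$, by transport. Since $\varphi$ is homogeneous of degree zero in $z$, one period yields
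$$\text{increment of }\log\|z\|=\frac{2\pi}\Omega\alpha+O(\gamma),\qquad\int\phi\,dt=\frac{2\pi}\Omega\bar\varphi+O(\gamma).$$
The estimate gains at least $c\gamma$ per period and moves by at most $C\gamma$ within one. So the projection is inactive after a bounded number of periods, and there are $O(1/\gamma)$ periods in total. Summing gives
$$\gamma\log(1+\|z(t)\|)=\int_{\theta_-}^{\theta(t)}\frac\alpha{\bar\varphi}\,d\theta+o(1),\qquad t\le t_1,\tag{18}$$
uniformly over orbits as $\gamma\to0$.

Apply (18) at $t_1$ to the orbit from Lemma 5 with $\theta_-=\underline D$. Using (17) and letting $\eta\to0$ proves the lower bound in (6).

*Step 3: no later peak has a larger exponent.* On any nonconstant orbit, let $t^*$ maximize $S$. By (3), $\theta$ moves by at most $C\gamma T'$ on $[t^*-T',t^*]$.

The semigroups with $\theta\ge\theta_c+\eta$ are uniformly exponentially stable. If $\theta(t^*)\ge\theta_c+\eta$, then (16), with $T'$ large and $\gamma$ small, would give $S(t^*)<S(t^*-T')$. Hence $\theta(t^*)<\theta_c+\eta$.

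A nonconstant orbit has $\theta_-\le\theta_c$. If $\theta_-\ge\theta_c-\eta$, set $t_1=-\infty$ and $N(t_1)=1$. When $t^*\le t_1$, (18) bounds the peak. When $t^*>t_1$, monotonicity of $W$ gives
$$\gamma\log N(t^*)\le\gamma\log N(t_1)+\frac bD\big[(D-\theta_c+\eta)^2-(D-\theta_c-\eta)^2\big]\le\gamma\log N(t_1)+\frac{4b\Delta}D\eta.$$
Combine this with (18) and $|X|^2\le N$. Letting $\gamma\to0$ and then $\eta\to0$ proves the upper bound in (6). ∎

## V. An example

Take $\dot X=U(t-1)$, $\kappa(X)=-3X$ and $V=X^2$. Since $h\equiv-3$, Assumptions 1–3 hold for both update laws. The eigenvalues of (5) solve
$$s+3\theta+3(1-\theta)e^{-s}=0.$$
A root $i\Omega$ with $\Omega\ge0$ requires $\theta<1/2$ and
$$\Omega=3\sqrt{1-2\theta}=\arccos\frac{-\theta}{1-\theta}.$$
By monotonicity this has a single solution, $\theta_c\approx0.283$. There are no unstable roots at $\theta=1$. At $\theta=0$, the classical equation $s+3e^{-s}=0$ has exactly one unstable pair, because $\pi/2<3<5\pi/2$. Roots in the closed right half-plane are nonreal and simple. Thus there is one unstable pair for $\theta<\theta_c$, and every $\theta>\theta_c$ is stabilizing.

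If $\underline D>\theta_c$, Theorem 2 gives zero residual for every $\overline D$, with $b$ and $\gamma$ chosen as in Lemma 1. If $\underline D<\theta_c$, Theorem 3 gives
$$\rho_0=\exp\Big[\frac1\gamma\Big(\int_{\underline D}^{\theta_c}\frac{\operatorname{Re}s(\theta)}{\bar\varphi(\theta)}\,d\theta+o(1)\Big)\Big].$$
Here $s(\theta)$ is an unstable root, and $\bar\varphi$ is computed from the complex amplitudes
$$X=1,\qquad q_1=-3s,\qquad w(x)=3(1-\theta)\big(1-e^{s(x-1)}\big).$$
For instance, the interval $[0.3,100]$ has no residual, while the much shorter interval $[0.25,1]$ has a residual that is exponentially large in $1/\gamma$.

## VI. Conclusion

For nondegenerate, globally Lipschitz systems under slow adaptation, we identified the worst ultimate bound caused by a uniformly accurate neural predictor. For loops started at the target, it equals the worst peak under arbitrary error signals of the same size. Its limit at zero error is set by the connecting orbits of the exact loop, and we computed its exponent for a class of linear systems. The spectral test does not decide marginally stable cases, although the formula $\lim_{\epsilon\to0}\bar\rho(\epsilon)=\rho_0$ covers them. The exponent with several unstable pairs, and feedback laws with critical points, remain open.

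## Appendix A. Proof of Lemma 1

The function $r=DP_t-P_x$ satisfies $r_x=\theta f_Xr+D\dot\theta f$ and $r(0)=\tilde D\dot X$. Hence
$$DP_t=P_x+\tilde D\,\Phi(x,0)\dot X+D\dot\theta\int_0^x\Phi(x,y)f(P,u)\,dy.\tag{19}$$
It follows that $Dw_t=w_x-\tilde Dq_1-D\dot\theta q_2$, where $q_2=\kappa'(P)\int_0^x\Phi(x,y)f(P,u)\,dy$. These identities extend from smooth to piecewise continuous inputs by approximation.

Assumption 1 gives $|q_1|+|q_2|\le CJ$, and so $|\phi|\le CJ\|w\|_{L^2}/N$. Assumption 2 and Young's inequality give
$$D\dot V\le-\frac{D\lambda}2|X|^2+\frac{DC_2^2L^2}{2\lambda}w(0)^2.$$
Also, $2\int_0^1(1+x)ww_x\,dx=2w(1)^2-w(0)^2-\|w\|_{L^2}^2$. By the choice of $b$,
$$D\dot S\le-2c_0J^2+2bw(1)^2+2b\tilde DN\phi+C|\dot\theta|J\|w\|_{L^2},\tag{20}$$
with $c_0>0$ and $C$ independent of $\gamma$.

(a) Here $w(1)=0$. Since $\|w\|_{L^2}^2/N\le1/b$, the last term of (20) is at most $C\gamma J^2$. This is at most $c_0J^2$ for $\gamma<\gamma^*:=c_0/C$. The projection satisfies $\tilde D\dot\theta\ge\gamma\tilde D\phi$, so $\dot W\le-c_0J^2/N$.

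Bounding $2b\tilde DN\phi$ by Young's inequality instead gives $D\dot S\le-\frac12c_0J^2+CS$. Divide by $N$, integrate, and use $|\dot\theta|\le C\gamma J^2/N$ to obtain (3).

(b) Choose $W_0$ larger than both $b\Delta^2/\gamma+D\log2$ and the supremum of $W$ over the initial set. Choose $R$ so that $R-2$ bounds $R_0$, and also bounds $|X|$ and $|\kappa(P(1))|$ on $\{W\le W_0\}$.

In $\mathcal B$ we have $|w(1)|\le L\epsilon$ and $|\phi[P+\iota E]-\phi|\le C\epsilon J$, and both $N$ and $J$ are bounded. The calculation in (a) becomes
$$\dot W\le-c_0J^2/N+C\epsilon J+C\epsilon^2\le-cJ^2+C\epsilon^2.$$
Near $W=W_0$ we have $S\ge1$, so the right side is negative for small $\epsilon^*$. Thus $W\le W_0$ while $z\in\mathcal B$. Taking also $L\epsilon^*\le1$ gives $\|z\|_\infty\le R-1$, so the solution never leaves $\mathcal B$. ∎
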